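# Optimal Age of Information Scaling in Large Networks with Mega Update Packets and General I.I.D. Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ randomly placed source-destination (S-D) pairs under the protocol model, with central scheduling, immediate feedback, and i.i.d. link delays that do not depend on how many updates a packet holds. For exponential delays, Buyukates, Soysal and Ulukus achieved an average age of $O(n^{1/(3\cdot 2^h+1)}\log n)$ with $h$ hierarchy levels, and $O(\log n)$ as $h\to\infty$. We determine the optimal age, averaged over the pairs, up to constant factors for every delay distribution $F$ on $(0,\infty)$. With high probability it is $\Theta\big(\sum_{0\le j\le \log_2 n}\tau(2^j)\big)$, where $\tau(k)=\inf_{s>0}s/\min\{1,kF(s)\}$. In particular, the order $\log n$ is optimal exactly when the delay is bounded away from zero. The lower bound allows MIMO-like transmissions, while the matching scheme does not use them. For exponential delays, with MIMO-like transmissions allowed, we also determine the optimal age when merges of packets are nested at most $d\ge1$ deep. It has the order of the $(d+1)$-fold iterated logarithm of $n$.

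## I. Introduction

A node that monitors a remote process has to act on the newest sample it has received. The age of information [1] measures how old that sample is. When many such nodes share a wireless medium, a basic question is how fast their age must grow with the size of the network.

The same question for throughput goes back to Gupta and Kumar [2], and led to the hierarchical cooperation scheme of Özgür, Lévêque and Tse [3]. For age, scaling with a single source has been studied in multicast networks with shifted exponential delays [4], [5] and in gossip networks [6], [7]. Reference [8] treats many S-D pairs with mobile nodes.

The works closest to ours are those of Buyukates, Soysal and Ulukus [9]–[11], on $n$ static S-D pairs with exponential link delays. They use two devices. A *mega update packet* carries many updates with the delay of one. In a *MIMO-like transmission*, several nodes send the same packet without interfering, and the earliest copy counts. The age is $O(n^{1/4}\log n)$ in [9]. In [10], [11], it is $O(n^{1/(3\cdot2^h+1)}\log n)$ with $h$ hierarchy levels, which becomes $O(\log n)$ as $h\to\infty$. We know of no published improvement or converse for this model. These results leave open what happens for other delay distributions, and how much hierarchy is needed.

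In this paper, we first determine the optimal order of the age for every i.i.d. delay distribution (Theorems 1 and 2). Its growth with $n$ depends only on the lower tail of the delay, and Table I gives examples. The optimal order is reached without MIMO-like transmissions, so these gain at most a constant factor when the hierarchy is unrestricted.

| Link delay | Optimal average age |
|---|---|
| Exponential, Erlang, lognormal | $\Theta(1)$ |
| Inverse Gaussian | $\Theta(\log\log n)$ |
| $F(s)=\exp(-s^{-b})$, $b>1$ | $\Theta((\log n)^{1-1/b})$ |
| $1/\log(1+g)$ with $g$ unit exponential (Rayleigh fading) | $\Theta(\log n/\log\log n)$ |
| Shifted exponential, deterministic | $\Theta(\log n)$ |

*Table I. Optimal age scaling, with high probability, in the model of Section II.*

We then return to exponential delays and limit to $d$ the depth to which merges of packets may be nested. The optimal age has the order of the $(d+1)$-fold iterated logarithm of $n$ (Theorems 3 and 4). At the depth used in [9], it is $\Theta(\log\log n)$. At the depth used in [10] to obtain $O(n^{1/7}\log n)$, it is $\Theta(\log\log\log\log n)$.

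Several ingredients are known. Our disc-packing bound is that of [2], and the ratio $s/F(s)$ is familiar from optimal restarts [12]. Choosing a relay after the transmission is the idea of opportunistic routing [13]. The flooding process of Section VI is the one analyzed by Janson [14]. Our first converse extends the doubling argument of gossip theory [15] to random delays and cooperating senders. Sums of lower quantiles similar to ours decide explosion in branching random walks [16].

## II. System Model and Age Metric

There are $n$ nodes, placed independently and uniformly on the unit square. Node $u$ is a source with destination $z_u$, where $u\mapsto z_u$ is a permutation without fixed points, chosen independently of the positions. We write $|i-v|$ for the distance between two nodes. A source can generate a timestamped update at any time. A *packet* is a finite set of updates, and a node can send any packet whose updates it has generated or received.

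An *attempt* $(i,v,P)$ is a transmission of packet $P$ from node $i$ to node $v\ne i$. Each attempt has its own independent delay $X$, with distribution function $F$ on $(0,\infty)$. An attempt started at time $a$ succeeds at time $a+X$ unless it is aborted earlier. It is *active* on $(a,e]$, where $e$ is the time at which it succeeds or is aborted. Each ordered pair of nodes has at most one active attempt.

Interference follows the protocol model [2] with guard constant $\gamma>0$. If $(i,v,P)$ and $(k,w,Q)$ are active together and $P\neq Q$, then
$$|k-v|\ge(1+\gamma)|i-v|. \tag{1}$$
Copies of one packet are exempt from (1), which permits the MIMO-like transmissions of [9]–[11]. We call a scheme *MIMO-free* if (1) also holds whenever $k\ne i$.

A *scheme* is any causal, possibly randomized, rule for generating updates and for starting and aborting attempts, with finitely many attempts in bounded time. It knows $F$, the positions and the pairing. It observes each success immediately, but does not know delays in advance.

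Let $\Delta_u(t)$ be $t$ minus the newest timestamp of $u$ held by $z_u$, with $\Delta_u(0)=0$. The average age is
$$\Delta=\limsup_{t\to\infty}\frac1{nt}\sum_u\int_0^tE[\Delta_u(s)]\,ds,$$
where the expectation is conditional on the positions and the pairing. Let $\Delta^*$ be the infimum of $\Delta$ over all schemes.

Finally, for $k\geq1$ define
$$\tau(k)=\inf_{s>0}\frac{s}{\min\{1,kF(s)\}},\qquad \Phi(n)=\sum_{j=0}^{\lfloor\log_2n\rfloor}\tau(2^j). \tag{2}$$
Informally, $\tau(k)$ is the time that $k$ links need to produce one success when restarts are allowed. By (2), $\tau(k)$ is nonincreasing and $k\tau(k)$ is nondecreasing.

We assume $\tau(1)>0$. Otherwise $\Phi(n)=0$, and the scheme of Section IV, with each $\tau(k)$ replaced by an arbitrarily small number, shows that $\Delta^*=0$ as well. Logarithms without a base are natural.

## III. Age Analysis over Sessions and Windows

Let $L=\lfloor\log_4n\rfloor$. For $0\le j\le L$, divide the square into $4^{L-j}$ equal squares, called *$j$-cells*. The mean number of nodes in a $j$-cell lies in $[4^j,4^{j+1})$. For $j\ge1$, a $j$-cell is *sparse* if it has fewer than $4^j/2$ nodes.

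Let $N_u$ be the number of nodes in the $0$-cell of $u$. Let $Z_u$ be the product of $2^{5j}$ over those $j\geq1$ for which the $j$-cell of $u$ is sparse. Call $u$ *near* if $|u-z_u|\le1/10$.

**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability tending to one:*

*(a) at most $n/16$ sources are near;*

*(b) every disc of radius $r\ge n^{-1/4}$ contains at most $32nr^2$ nodes;*

*(c) $\sum_uN_uZ_u\le C_0n$.*

**Proof.** (a) A source is near with probability at most $\pi/100<1/16$. Each of these events is independent of all but two of the others, so Chebyshev's inequality applies.

(b) Use a grid of squares of side $\sigma=1/\lceil n^{1/4}\rceil$. By the Chernoff and union bounds, with high probability each square has at most $2n\sigma^2$ nodes. The squares meeting the disc have total area at most $(2r+2\sigma)^2\le16r^2$.

(c) Let $B_j$ be the number of sparse $j$-cells. The Chernoff bound gives $E[B_j]\le ne^{-4^j/8}$. If the largest sparse cell containing $u$ is a $j$-cell, then $Z_u^2\le2^{10j^2}$. Writing $N$ for the number of nodes in a cell, we get
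$$2\sum_uN_uZ_u\le\sum_u(N_u^2+Z_u^2)\le\sum_{0\text{-cells}}N^3+n+\sum_{j\ge1}4^j2^{10j^2}B_j. \tag{3}$$
For two disjoint cells, the conditional law of one count is stochastically decreasing in the other. So the same monotone function of the two counts has nonpositive covariance. Hence $\mathrm{Var}[B_j]\le E[B_j]$ and $\mathrm{Var}[\sum N^3]\le\sum E[N^6]=O(n)$. Summing means and standard deviations, the right side of (3) has mean $O(n)$ and standard deviation $O(\sqrt n)$. Chebyshev's inequality gives (c). ∎

From now on, we fix a placement satisfying Lemma 1 and take $n$ larger than a constant depending only on $\gamma$. All theorems below hold under these two conditions, and therefore with high probability.

Given a time $t_0$, an update is *fresh* if it is generated after $t_0$. A packet *carries* $u$ if it contains a fresh update of $u$.

**Lemma 2.** *(a) Suppose a scheme repeats i.i.d. sessions of fixed length $Y$. Suppose that in each session a new update of $u$ reaches $z_u$ with probability $p_u\ge c/(N_uZ_u)$. Then $\Delta\le(1+C_0/c)Y$.*

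*(b) Suppose that, for every $t_0\ge0$, the expected number of sources that deliver a fresh update by time $t_0+T$ is at most $n/2$. Then $\Delta\ge T/2$.*

**Proof.** In (a), count completed sessions backwards to the latest successful one, or to time zero. This count is dominated by a geometric variable of mean $1/p_u$. Thus $E[\Delta_u(t)]\le Y(1+1/p_u)$, and Lemma 1(c) applies. In (b), a destination without a fresh update has age at least $T$ at time $t_0+T$. ∎

## IV. Proposed Hierarchical Transmission Scheme

### A. Outline of the Scheme

Each cell has at most one *leader*, which holds the mega update packet of that cell. To merge four packets, their leaders broadcast in turn to the enclosing cell. Each broadcast is so short that only a small fraction of the nodes need receive it. In a large cell, some node is still likely to receive all four, and that node becomes the next leader. The broadcasts can therefore get shorter as the cells get larger.

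In [10], each phase waits for the slowest cell. Here each step has a fixed deadline, and a cell that misses it drops its packets for that session.

### B. Detailed Description of the Scheme

A *$k$-broadcast* from one node to a set of receivers works as follows. Choose $s$ with $s/q\le2\tau(k)$, where $q=\min\{1,kF(s)\}$. The sender makes $\lceil1/q\rceil$ consecutive attempts to all receivers in parallel, allowing time $s$ for each. This fits in a slot of length $4\tau(k)$. The receivers succeed independently, each with probability at least
$$1-e^{-F(s)/q}\ge1-e^{-1/k}\ge\frac1{2k}. \tag{4}$$

Cells of the same size work in parallel. This costs a TDMA factor $\kappa^2$ that depends only on $\gamma$ (see Section VII). A session has three phases.

**Phase I. Sampling.** Every nonempty $0$-cell picks one of its nodes uniformly at random as its leader. The leader generates an update, which is its packet.

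**Phase II. Merging.** For $j=1,\dots,L$, each $j$-cell gives one slot to each of its four subcells. If the subcell has a leader, that leader makes a $2^{\lfloor j/4\rfloor}$-broadcast of its packet to the other nodes of the $j$-cell. If at least one packet was sent and some node of the cell now holds all of them, one such node becomes the leader. Its packet is their union. Otherwise, the $j$-cell has no leader in this session.

**Phase III. Delivery.** The leader of the whole square, if there is one, makes a $1$-broadcast to all other nodes.

**Theorem 1.** *For every $F$, this MIMO-free scheme has $\Delta\le C\,\Phi(n)$, where $C$ depends only on $\gamma$.*

**Proof.** The session length is
$$Y=16\kappa^2\sum_{j=1}^L\tau(2^{\lfloor j/4\rfloor})+4\tau(1)\le(64\kappa^2+4)\Phi(n).$$
Source $u$ is picked in Phase I with probability $1/N_u$. Condition on a history in which its update has survived up to step $j$ of Phase II. By (4), the nodes of its $j$-cell collect all the packets independently, each with probability at least $(2^{-j/4}/2)^4=2^{-j-4}$.

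If the cell is not sparse, step $j$ fails with probability at most $\exp(-2^{j-5})$. If the cell is sparse, it still contains $u$, so the step succeeds with probability at least $2^{-j-4}\ge2^{-5j}$. Phase III reaches $z_u$ with probability at least $1/2$. Therefore
$$p_u\ge\frac1{2N_uZ_u}\prod_{j\ge1}\big(1-e^{-2^{j-5}}\big).$$
The product is a positive absolute constant, so Lemma 2(a) completes the proof. ∎

## V. Lower Bound for Arbitrary Schemes

### A. Outline of the Argument

With deterministic delays, the number of fresh sources known to a node can at most double in one delay. With random delays this fails, because a packet with many senders can arrive very quickly. However, as long as each node knows few sources, most sources are known to few nodes, so packets carrying them have few senders.

We use this to choose a sequence of shrinking epochs. In each epoch, the doubling bound holds after a small fraction of the sources has been discarded. The total length of the epochs is of order $\Phi(n)$.

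### B. Detailed Argument

At a given time, let $r_P$ be the length of the longest active attempt with packet $P$.

**Lemma 3.** *At any time, (a) all active attempts into a node have the same packet, and (b) the sum of $r_P^2$ over distinct active packets is at most $\Gamma=4(1+\sqrt2\gamma)^2/(\pi\gamma^2)$.*

**Proof.** For two different packets sent to $v$, applying (1) in both directions gives $|i-v|\ge(1+\gamma)^2|i-v|$, which is impossible. For (b), let $i_P$ be the sender of a longest attempt with packet $P$. By (1) and the triangle inequality, $|i_P-i_Q|\ge\gamma\max\{r_P,r_Q\}$ for $P\ne Q$. The open discs of radius $\gamma r_P/2$ around the nodes $i_P$ are thus disjoint. They lie in a square of side $1+\sqrt2\gamma$. ∎

The next lemma bounds the number of quick successes, however the attempts are staggered or restarted.

**Lemma 4.** *Let $m\geq1$ and $\delta=\tau(m)/2$. Suppose each attempt is marked on an initial segment $(a,a']$ of its active period, with $0\le a'-a\le\delta$. Suppose the marking at each time is determined by the history before that time. Then*
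$$E[\text{number of successes while marked}]\le\frac{E[\text{total marked time of all attempts}]}{m\delta}.$$

**Proof.** For $s\le\delta$, (2) gives $\min\{1,mF(s)\}\le s/(2\delta)\le1/2$. Hence $F(s)\le s/(2m\delta)\le1/2$.

Number the attempts in order of starting, and consider one with delay $X$. Condition on the randomness of the scheme and on all other delays. Let $D\le\delta$ be the time for which this attempt is marked when $X>\delta$. By causality, $D$ does not depend on $X$, the actual marked time is $\min\{X,D\}$, and a marked success occurs exactly when $X\le D$. Its conditional probability is
$$F(D)\le\frac{D\,(1-F(D))}{m\delta}\le\frac{E[\min\{X,D\}\mid D]}{m\delta}.$$
Take expectations and sum over the attempts. ∎

**Theorem 2.** *For every $F$, every scheme has $\Delta\ge2^{-16}\Phi(n)$. Hence $\Delta^*=\Theta(\Phi(n))$, with constants that do not depend on $F$.*

**Proof.** Fix $t_0$ and let $J=\lfloor\log_{16}n\rfloor+1$. For $0\le j<J$, put
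$$k_j=4^{j+3},\qquad\delta_j=\tau(k_j^2)/2,\qquad t_{j+1}=t_j+\delta_j.$$
Let $H_u(t)$ consist of $u$ and the nodes holding a fresh update of $u$ at time $t$. We construct sets of sources $S_0\supseteq\dots\supseteq S_J$, with $S_j$ determined by the history up to $t_j$, such that:

- (i) every node lies in $H_u(t_j)$ for at most $2^j$ sources $u\in S_j$;
- (ii) for $u\in S_j$, all of $H_u(t_j)$ is within distance $j/(10J)$ of $u$.

Since $H_u(t_0)=\{u\}$, we can let $S_0$ contain all sources.

Suppose $S_j$ is given. Call an attempt *old* if it starts at or before $t_j$ and ends after $t_j$. The old attempts are all active just after $t_j$, so Lemma 3 applies to them. By (i) applied to its sender, each old attempt carries at most $2^j$ sources of $S_j$.

For $u\in S_j$, let $G_u$ consist of $H_u(t_j)$ and the receivers of the old attempts that carry $u$. By (i) and Lemma 3(a),
$$\text{every node lies in }G_u\text{ for at most }2^{j+1}\text{ sources }u\in S_j. \tag{5}$$
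We obtain $S_{j+1}$ by three removals.

*Sources with many holders.* Remove $u$ if $|G_u|>k_j$. By (5), this removes at most $n2^{j+1}/k_j=n2^{-j-5}$ sources.

*Sources on long links.* Remove $u$ if an old attempt longer than $1/(10J)$ carries it. By Lemma 3(b), at most $100\Gamma J^2$ packets have such an attempt. This removes at most $100\Gamma J^22^j$ sources.

*Sources that escape.* Among the remaining sources, remove $u$ if $H_u(t_{j+1})\not\subseteq G_u$. To count these, call a remaining source *confined* at time $t\in(t_j,t_{j+1}]$ if $H_u(t')\subseteq G_u$ for all $t'<t$. During this epoch, mark each active attempt that is not old for as long as it carries a confined source.

Suppose an attempt into $v$ is marked and carries the confined source $u$. By Lemma 3(a), all active attempts into $v$ carry $u$. Their senders lie in $G_u$, so there are at most $k_j$ of them. The total marked time is therefore at most $nk_j\delta_j$. By Lemma 4 with $m=k_j^2$, the expected number of marked successes is at most $n/k_j$.

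Old attempts carrying $u$ deliver only into $G_u$. So the first exit of $u$ from $G_u$ is a marked success, at which $u$ is still confined. By (5) applied to its sender, a marked success carries at most $2^{j+1}$ confined sources. The expected number of sources that escape is thus at most $n2^{j+1}/k_j=n2^{-j-5}$.

Every $u\in S_{j+1}$ has $H_u(t_{j+1})\subseteq G_u$. Hence (i) follows from (5), and (ii) follows from the second removal. This completes the construction.

Over all epochs, the expected number of removed sources is at most
$$n/8+100\Gamma J^22^J=n/8+O(n^{1/4}\log^2n).$$
By (ii), a source in $S_J$ can deliver a fresh update by $t_J$ only if it is near. By Lemma 1(a), Lemma 2(b) applies with $T=t_J-t_0$. The monotonicity of $k\tau(k)$ and of $\tau(k)$ gives
$$T=\frac12\sum_{j<J}\tau(16^{j+3})\ge2^{-13}\sum_{j<J}\tau(16^j)\ge2^{-15}\sum_{i<4J}\tau(2^i)\ge2^{-15}\Phi(n).$$
This proves the lower bound, and Theorem 1 supplies the upper bound. ∎

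**Corollary 1.** *Fix $F$.*

*(a) If $F(s)=0$ for some $s>0$, then $\Delta^*=\Theta(\log n)$. Otherwise $\Delta^*=o(\log n)$.*

*(b) Suppose $F$ is continuous and $F(s)/s$ is nondecreasing near zero. Then $\Delta^*=O(1)$ if and only if $\int_0^1\log(1/F(s))\,ds<\infty$.*

**Proof.** By (2), $\tau(k)$ decreases to $\inf\{s:F(s)>0\}$. The ratio $\Phi(n)/\log_2n$ has the same limit, which proves (a).

In (b), both conditions fail if $F$ vanishes near zero. Otherwise, for large $k$, the infimum in (2) is attained at the quantile $F^{-1}(1/k)$, so $\tau(k)=F^{-1}(1/k)$. Moreover,
$$\sum_{j\ge1}F^{-1}(2^{-j})=\int_0^\infty\#\{j\ge1:F(s)<2^{-j}\}\,ds.$$
The integrand is within $1$ of $\log_2(1/F(s))$ and vanishes beyond the median. ∎

For exponential delays with rate $\lambda$, we have $\tau(k)=1/(k\lambda)$. Together with Corollary 1, this gives the first and last rows of Table I. In the three middle rows, $\tau(2^j)=F^{-1}(2^{-j})$ for large $j$, and this has order $1/j$, $j^{-1/b}$ and $1/\log j$, respectively.

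## VI. Age Scaling with a Limited Hierarchy

The scheme of Section IV nests about $\log_4n$ merges. We now ask what is possible with fewer. In this section the delays are exponential, and time is scaled so that their rate is $1$.

In a scheme of *depth $d$*, every packet has a *rank* in $\{0,\dots,d\}$, which counts as part of the packet. A node may send a packet of rank $\ell$ only in the following cases.

- *Forwarding or extraction:* it is a subset of one rank-$\ell$ packet that the node has received.
- *Merging:* each of its updates is the node's own, or was received in a packet of rank less than $\ell$.

Packet sizes and numbers of hops are unrestricted. The scheme of [9] has depth $1$. The $h=1$ scheme of [10] has depth $3$: its preliminary mega packets, mega packets and secondary mega packets have ranks $1$, $2$ and $3$.

We write $\log^{(k)}$ for the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$.

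### A. A Scheme of Depth $d$

To *flood* a packet in a cell, its initial sender and every node that has received it send it to all other nodes of the cell that have not.

**Lemma 5.** *Let $j\ge1$, and flood a packet in a $j$-cell for time $s_j=24j4^{-j}$. A given node of the cell ends up with the packet with probability at least $2^{-5j}$. If the cell is not sparse, this probability is at least $1-4^{-j}$.*

**Proof.** The direct link alone succeeds with probability $1-e^{-s_j}\ge2^{-5j}$.

In a cell with $N$ nodes, the time $V$ to reach everyone is a sum of independent exponentials with rates $k(N-k)$, $1\le k<N$. Since $k(N-k)\ge\min\{k,N-k\}N/2$,
$$E[e^{NV/4}]\le\prod_{1\le k\le N/2}\Big(\frac{2k}{2k-1}\Big)^2\le2N.$$
For the last step, the first factor is $4$ and each later factor is at most $k/(k-1)$. If the cell is not sparse, then $x=2N4^{-j}\ge1$. Markov's inequality gives
$$P(V>s_j)\le4^jxe^{-3jx}\le4^je^{-3j}\le4^{-j}.\qquad∎$$

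**Theorem 3.** *For unit exponential delays and every $d\ge1$, some scheme of depth $d$ has $\Delta\le C\log^{(d+1)}n$, where $C$ depends only on $\gamma$.*

**Proof.** Put $j_{d+1}=L$, $j_i=\lceil\log_2j_{i+1}\rceil$ for $i=d,\dots,1$, and $j_0=0$. If the recursion reaches $1$ in fewer than $d$ steps, use that smaller depth, so that $j_1=1$. In either case, $0=j_0<j_1<\dots<j_{d+1}$.

For $x\ge1$, the inequality $j\le8x$ implies $\lceil\log_2j\rceil\le8\max\{1,\log x\}$. Hence $j_1\le8\log^{(d+1)}n$. If the depth was reduced, this bound holds trivially for the original $d$.

A session begins with Phase I of Section IV, which creates the packets of rank $0$. Every larger nonempty cell has a fixed node as its leader. In step $i=0,\dots,d$, each $j_{i+1}$-cell floods the rank-$i$ packets of its $j_i$-cells one after another, in slots of length $s_{j_{i+1}}$. If $i<d$, its leader then merges those it holds into a packet of rank $i+1$. Step $d$ floods the whole square, which contains the destinations.

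Apply Lemma 5 to the successive leaders and finally to $z_u$. This gives
$$p_u\ge\frac1{N_uZ_u}\prod_{j\ge1}(1-4^{-j}).$$
Since $j_{i+1}\le2^{j_i}$ for $i\ge1$, the session length satisfies
$$Y=24\kappa^2\sum_{i=0}^dj_{i+1}4^{-j_i}\le24\kappa^2\Big(j_1+\sum_{i=1}^d2^{-j_i}\Big)\le24\kappa^2(j_1+1).$$
Lemma 2(a) completes the proof. ∎

### B. A Matching Lower Bound

A fresh update makes progress either by gaining holders or by approaching its destination. We measure both with the weights
$$w_u(v)=\frac{\sqrt2}{\max\{|v-z_u|,\,n^{-1/4}\}}\ge1.$$
Fix $t_0$. Let $H_u^\ell(t)$ consist of $u$ and the nodes that have received a packet of rank at most $\ell$ carrying $u$. Every sender of such a packet lies in $H_u^\ell$. Let $W_u^\ell$ be the total $w_u$-weight of $H_u^\ell$.

Each active attempt succeeds at rate $1$. The *drift* of $\log W_u^\ell$ is therefore the sum, over active attempts, of the increase that each success would cause. The expected increase over an interval is the expected integral of the drift.

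**Lemma 6.** *Suppose an active packet $P$ has rank at most $\ell$, carries $u$, and is being sent to $n_P$ receivers. Its attempts contribute at most $b_P=2n_P+256nr_P^2$ to the drift of $\log W_u^\ell$. Moreover, $\sum_Pb_P\le An$, where $A=2+256\Gamma$.*

**Proof.** An attempt from $i$ to $v$ contributes at most $w_u(v)/W_u^\ell$. Fix a sender $i$. Its receivers with $w_u(v)\le2w_u(i)$ have total weight at most $2n_Pw_u(i)$.

Any other receiver $v$ of $i$ has $\max\{|v-z_u|,n^{-1/4}\}<D/2$, where $D=|i-z_u|$. If there is such a receiver, then $D\le2r_P$ and $w_u(i)=\sqrt2/D$. For an integer $q\ge1$, Lemma 1(b) shows that at most $32nD^24^{-q}$ nodes have this maximum in $(2^{-q-1}D,2^{-q}D]$. Each has weight at most $2^{q+1}w_u(i)$. Summing over $q$, these receivers have total weight at most $64nD^2w_u(i)\le256nr_P^2w_u(i)$.

The senders have total weight at most $W_u^\ell$, which proves the first claim. The second follows from Lemma 3. ∎

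**Theorem 4.** *For unit exponential delays and every $d\ge1$, every scheme of depth $d$ has $\Delta\ge c\log^{(d+1)}n$, where $c>0$ depends only on $\gamma$.*

**Proof.** Put $T=(\log^{(d+1)}n)/(160A)$. If $T<1$, Theorem 2 gives $\Delta\ge2^{-16}T$. So assume $T\ge1$, and consider the window $(t_0,t_0+T]$. Let $m_0=1$, and define recursively
$$y_\ell=2^{\ell+5}Am_\ell T,\qquad K_\ell=15e^{y_\ell},$$
$$R_\ell=\lceil2^{\ell+4}m_\ell K_\ell^2T^2\rceil,\qquad m_{\ell+1}=2R_\ell m_\ell.$$

At time $t_0$, declare every source that is not near to be *live*. Such a source has $W_u^\ell(t_0)=w_u(u)<15$. An *$\ell$-arrival* is a success whose packet has rank at most $\ell$ and carries a source that was live just before. A source $u$ is permanently removed from the live set as soon as, for some $\ell\le d$, one of the following happens:

- (R1) $W_u^\ell$ exceeds $K_\ell$;
- (R2) an $\ell$-arrival carries $u$ to a node that has already had at least $R_\ell$ such arrivals, counted over all sources.

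*Packet contents.* We claim that a packet of rank at most $\ell$ never carries more than $m_\ell$ live sources. A packet of rank $0$ contains updates of only one source. Suppose node $v$ forms a packet of rank $\ell+1$ by merging. By (R2), every live source that it carries, other than $v$, came in one of the first $R_\ell$ of the $\ell$-arrivals at $v$. By induction, it carries at most $1+R_\ell m_\ell\le m_{\ell+1}$ live sources. Forwarding, extraction and later removals cannot increase this number, which proves the claim.

*Removals by (R1).* Freeze $W_u^\ell$ just after the success that removes $u$. By the claim and Lemma 6, the sum of $\log W_u^\ell$ over the initially live sources has drift at most $Am_\ell n$. Its expected increase over the window is at most $Am_\ell nT$. Each source removed by (R1) at index $\ell$ contributes at least $y_\ell$ to this increase. Their expected number is thus at most $n2^{-\ell-5}$.

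*Removals by (R2).* A packet of rank at most $\ell$ that carries a live source $u$ has at most $|H_u^\ell|\le W_u^\ell\le K_\ell$ senders. By Lemma 3(a), $\ell$-arrivals at a given node occur at rate at most $K_\ell$. Their number $M$ is dominated by a Poisson variable of mean $K_\ell T\ge1$, so $E[M^2]\le2K_\ell^2T^2$. Also $(M-R_\ell)^+\le M^2/(4R_\ell)$. The expected number of sources removed by (R2) at index $\ell$ is therefore at most
$$nm_\ell\,\frac{K_\ell^2T^2}{2R_\ell}\le n2^{-\ell-5}.$$

*Live sources do not deliver.* We have $y_\ell\ge32$ and $R_\ell\le225y_\ell^2e^{2y_\ell}$. Hence
$$5y_{\ell+1}=20R_\ell y_\ell\le4500\,y_\ell^3e^{2y_\ell}\le e^{5y_\ell}.$$
Since $5y_0=\log^{(d+1)}n>1$, induction gives $5y_d\le\log n$. For large $n$, it follows that
$$K_d\le15n^{1/5}<\sqrt2\,n^{1/4}=w_u(z_u).$$
By (R1), a source that is still live at time $t_0+T$ has not delivered a fresh update.

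The expected number of sources that are near or removed is at most $n/16+2\sum_{\ell\ge0}n2^{-\ell-5}<n/2$. Lemma 2(b) gives $\Delta\ge T/2$. ∎

The constants in Theorems 3 and 4 do not depend on $d$. Thus, for exponential delays, bounded age is achievable if and only if $d\ge\log^*n-O(1)$. Here $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$.

## VII. Note on Parallel Transmissions and on the Model

It remains to check (1) for cells that work in parallel. Let $\kappa=\lceil1+\sqrt2(1+\gamma)\rceil$. Color the $j$-cells by their row and column indices modulo $\kappa$, and activate one color at a time. If the cells have side $\sigma$, a link within a cell has length at most $\sqrt2\sigma$. Every sender in another active cell is at distance at least $(\kappa-1)\sigma\ge(1+\gamma)\sqrt2\sigma$ from the receiver, so (1) holds. For $\gamma\le\sqrt2-1$, this is the 9-TDMA schedule of [3], [10]. In Section IV, each active cell has a single sender, so that scheme is MIMO-free.

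Reference [10] allows different exponential rates for different classes of links. A faster exponential link can simulate a slower one by ignoring successes at random and restarting. Theorems 3 and 4 therefore hold, with different constants, whenever all rates lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

As in [9], [10], coordination is free and the delay does not depend on the packet size. Our schemes rely on both assumptions, and the packets of Section IV can hold a constant fraction of all updates. We have not optimized the constants. The optimal age at bounded depth for non-exponential delays is not determined here.
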